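# Privacy of Federated Kemeny Aggregation of Mallows Rankings: Exact Leakage and the Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated rank aggregation (FRA), each client sends one message to a server, which should output a consensus without learning the clients' rankings. Existing protocols recover the centroid of a Mallows distribution. The broader aim is a Kemeny ranking of arbitrary data. We determine how much privacy this aim costs, for every one-shot protocol, when the server colludes with a single client.

Let the honest clients hold $M$ Mallows rankings of $N$ items with scaling factor $\phi$, and put $w=\min\{N,1/(1-\phi)\}$. When $w\ln(Mw)=o(N)$, the least possible leakage is asymptotically $N(M\ln w-M^2/w)$ nats for $M\le\frac12w\ln w$, and $N\ln^2M/(4\ln\frac1\phi)$ nats beyond that point. In particular, almost all of the entropy of the data leaks whenever $M=o(w\ln w)$. The proof uses Lehmer codes.

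The leaked information can be decoded. If $M\le w/\mathrm{polylog}\,N$, a server that knows the population distribution can reconstruct every individual ranking with vanishing relative error. It can do so in polynomial time if $M\le w^{2/3}/\mathrm{polylog}\,N$. If $M\ge w\,\mathrm{polylog}\,N$, there is a Kemeny protocol against which no reconstruction is noticeably better than guessing the centroid.

## Introduction

Rankings produced by voters, patients or customers are often held by institutions that cannot pool them. Sima, Rana and Milenkovic [1] formalized this setting as federated rank aggregation. They combined secure aggregation [2] with Borda scores and with Lehmer codes, and bounded the number of samples needed to recover a Mallows centroid. As the general goal they named a Kemeny ranking of arbitrary client data, computed in one round, with the server learning no more than aggregation requires.

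This leaves open how much aggregation requires. Secure aggregation conceals the summands, but it gives no guarantee about what the sum reveals. The question is most pressing when items outnumber rankings, as in the gene expression data of [1].

The answer depends on the *width* $w=\min\{N,1/(1-\phi)\}$, the scale on which a Mallows ranking displaces an item. The contributions are the following.

**1.** We find the least leakage of one-shot Kemeny aggregation, including its leading constant. For large $w$ and $M=\alpha w\ln w$, the leaked fraction of the entropy of the data is $1-\alpha$ for $\alpha\le1/2$, and $1/(4\alpha)$ for $\alpha\ge1/2$.

**2.** We give an attack that reconstructs all $M$ rankings for $M$ up to $w/\mathrm{polylog}\,N$. It applies to every such protocol, whatever cryptography is used. It runs in polynomial time up to $w^{2/3}/\mathrm{polylog}\,N$.

**3.** We show that reconstruction can be prevented once $M\ge w\ln^5N$. The threshold is therefore $w$, up to logarithmic factors. By comparison, the Borda protocol of [1] resists reconstruction as soon as $M\ge\ln^4N$.

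The next two sections cover earlier work and definitions. The Main Results section states the theorems and outlines the attack. All proofs are in the Supplement.

## Related Works

**Federated and private rank aggregation.** The model is that of [1], and aggregation by Lehmer codes originates in [3]. Gossip protocols are studied in [4]. Differentially private algorithms [5, 6] accept an additive error in the Kemeny objective. Here we ask what is lost when the majority ranking must be returned.

**Leakage of one-shot protocols.** A server that colludes with a client can rerun a non-interactive protocol on different inputs of that client [7, 8]. The role of pairwise counts as a summary of part of an electorate is known from compilation complexity [9]. Lemma 1 combines these two ideas, and the work of this paper lies in determining what the counts reveal. For gradient sums, mutual-information leakage is bounded in [10], and an attack by independent component analysis appears in [11].

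**Mixtures of rankings.** In the worst case, pairwise marginals do not identify even two rankings [12]. Mao and Wu [13] show that $k$ rankings require joint information on $\lfloor\log_2k\rfloor+1$ comparisons. The signature method of [14] recovers $o(\log N)$ uniformly random rankings with generic weights from pairwise marginals. Our rankings have equal weights, are polynomially many, and cluster around one centroid. When $w=o(N)$, any two of them agree on almost all pairs.

**Techniques.** Our collision count follows the coin-weighing argument of Erdős and Rényi [15]. The attack borrows fourth-moment unmixing from [16], the contraction of two copies of a tensor from [17], and Gaussian rounding from [18].

## Preliminaries

A ranking is a bijection $\sigma:[N]\to[N]$, where $\sigma(i)$ is the position of item $i$. The Kendall distance $K_\tau$ counts pairs ordered differently by two rankings. It satisfies $K_\tau(\sigma,\pi)\le\sum_i|\sigma(i)-\pi(i)|$ [19]. A Kemeny ranking minimizes the total Kendall distance to the data. Entropies are in nats.

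**The Mallows model.** For $0<\phi\le1$, the model has $\Pr(\sigma)\propto\phi^{K_\tau(\sigma_0,\sigma)}$. We write $\beta=\ln(1/\phi)$ and label the items so that $\sigma_0$ is the identity. The Lehmer code is $\mathcal L_\sigma(i)=|\{j<i:\sigma(j)>\sigma(i)\}|$. We use the following standard facts (see [20]).

- **(M1)** The $\mathcal L_\sigma(i)$ are independent, with $\Pr(\mathcal L_\sigma(i)=c)\propto\phi^c$ for $0\le c<i$.
- **(M2)** The relative orders of disjoint intervals of items are independent Mallows rankings with the same $\phi$.
- **(M3)** Each of the events $\sigma(i)-i\ge t$ and $i-\sigma(i)\ge t$ has probability at most $\phi^t$.
- **(M4)** Each pair is inverted with probability at most $1/2$.

By (M1), $\mathbb E K_\tau(\sigma_0,\sigma)=\Theta(Nw)$ for $\phi\ge1/2$. This is the error made by guessing that a private ranking equals the centroid.

**One-shot protocols.** Before seeing the data, the parties may receive arbitrary correlated randomness. Each client then sends one message, and the server outputs a ranking. The honest clients jointly hold independent Mallows rankings $\sigma_1,\dots,\sigma_M$, split among them in any fixed way. As in [1], dataset sizes are private. A client may hold any number of rankings up to a public cap, which we take to exceed $M$.

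A protocol is *majority-consistent* if, on every input for which some ranking agrees with a strict majority on all pairs, it outputs that ranking with probability at least $1-(MN)^{-5}$. Such a ranking is the unique Kemeny ranking, so every protocol that computes a Kemeny ranking with this reliability is majority-consistent.

**Leakage.** The *view* $\mathcal V$ consists of everything known to the server and one further, colluding client. The *leakage* is the mutual information $I(\mathcal V;\sigma_1,\dots,\sigma_M)$. The *tally* is the matrix
$$T(i,j)=\sum_{m=1}^M\operatorname{sgn}\big(\sigma_m(i)-\sigma_m(j)\big).$$

## Main Results: Privacy Limits of One-Shot FRA

The first step removes the protocol from the problem.

**Lemma 1.** *In every majority-consistent one-shot protocol, $T$ can be computed from $\mathcal V$, except with probability $2M^{-4}N^{-3}$, by running the client and server algorithms $O(MN^2)$ times. The leakage is therefore at least $H(T)-O(1)$. Secure aggregation of the local tallies computes a Kemeny ranking with leakage exactly $H(T)$.*

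### Exact Leakage via Lehmer Codes

**Theorem 1.** *Fix $\phi_0>0$. Let $N\to\infty$, and let $\phi\in[\phi_0,1)$ and $M$ vary so that $Mw\to\infty$ and $w\ln(Mw)=o(N)$. Then the least leakage of a majority-consistent one-shot protocol is $(1+o(1))N\Gamma$, where*
$$\Gamma=\begin{cases}M\ln w-M^2/w,& M\le\frac12w\ln w,\\[4pt] \dfrac{\ln^2M}{4\ln(1/\phi)},& M>\frac12w\ln w.\end{cases}$$
*For all values of the parameters, $H(T)=O(Nw\ln^2(2M))$.*

For large $w$, the data have entropy $(1+o(1))MN\ln w$, which gives the fractions quoted in the Introduction. The second case includes the setting of [1], in which $\phi$ is fixed and $M$ grows.

The formula balances two costs per item. Describing all positions to resolution $w^a$ costs $(1-a)M\ln w$. For $M$ near $w\ln w$, describing the tally then costs a further $\frac14a^2w\ln^2w$. The lower bound shows that no shorter description exists. It treats the earlier Lehmer coordinates as a random hash function applied to the current ones.

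### Reconstruction of Individual Rankings

Large leakage does not by itself imply that any particular ranking is exposed. The next theorem shows that all of them are.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge3$, $0<\phi\le1$, $0<\epsilon\le1/2$ and $w_\epsilon=w(\epsilon/\ln N)^C$. If $M\le w_\epsilon$, then with probability at least $1-1/N$, Algorithm 1 returns rankings that, after reindexing, satisfy*
$$K_\tau(\hat\sigma_m,\sigma_m)\le\epsilon Nw\qquad\text{for every }m\in[M].$$
*The running time is $N^{O(M)}$ in general, and $N^{O(1)}$ if $M\le w_\epsilon^{2/3}$.*

> **Algorithm 1: Reconstruction from the Tally**
>
> 1. **Input:** $T$, $\sigma_0$, $\phi$, $M$, $\epsilon$.
> 2. Cut the centroid order into short blocks, and cover the blocks by overlapping windows. Within a window, regard each ranking as placing the items on a circle.
> 3. In each window, diagonalize a matrix of double differences of $T$. This gives the first two Fourier harmonics of all rankings, mixed by unknown unitary matrices.
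> 4. Unmix the first harmonics, by exhaustive search or, when $M\le w_\epsilon^{2/3}$, by iterating a map built from third moments.
> 5. Find the starting point of each circle from a fourth cumulant involving Borda scores.
> 6. Match the rankings across overlaps, convert local quantiles to global positions, and sort.
> 7. **Return** $\hat\sigma_1,\dots,\hat\sigma_M$.

### Hiding above the Threshold

**Theorem 3.** *Suppose a protocol has leakage $\mathcal I$. Let $\mathcal S$ be any list of at most $S$ rankings computed from its view, with knowledge of $\sigma_0$ and $\phi$. Then*
$$\frac1M\sum_{m=1}^M\mathbb E\min_{\pi\in\mathcal S}K_\tau(\pi,\sigma_m)\ \ge\ \mathbb EK_\tau(\sigma_0,\sigma_1)-1-O\Big(w\ln N\sqrt{N(\mathcal I/M+\ln S)}\Big).$$

Take $S=N^{O(1)}$. For the secure sum of tallies, Theorem 1 shows that the gain over guessing $\sigma_0$ is $o(Nw)$ once $M\ge w\ln^5N$. The Borda protocol of [1] with $L\le M+1$ clients reveals only a vector in $[NL]^N$. It leaks at most $N\ln(NL)$, so for it the same conclusion holds once $M\ge\ln^4N$.

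The results have limits. Theorem 2 assumes that the attacker knows the population parameters, except at $\phi=1$, where the centroid is irrelevant. Theorems 2 and 3 match only up to logarithmic factors. We do not determine the leading constant of the leakage when $w\ln(Mw)=\Omega(N)$, or whether the exponent $2/3$ can be improved.

## References

[1] J. Sima, V. Rana, O. Milenkovic. Federated aggregation of Mallows rankings: A comparative analysis of Borda and Lehmer coding. arXiv:2409.00848.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[3] P. Li, A. Mazumdar, O. Milenkovic. Efficient rank aggregation via Lehmer codes. AISTATS, 2017.

[4] K. Le Caillec, A. Van Elst, I. Colin, S. Clémençon. Decentralized ranking aggregation via gossip: Convergence and robustness. arXiv:2602.22847.

[5] D. Alabi, B. Ghazi, R. Kumar, P. Manurangsi. Private rank aggregation in central and local models. AAAI, 2022.

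[6] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Improved differentially private algorithms for rank aggregation. arXiv:2511.11319.

[7] S. Halevi, Y. Lindell, B. Pinkas. Secure computation on the web: Computing without simultaneous interaction. CRYPTO, 2011.

[8] A. Beimel et al. Non-interactive secure multiparty computation. CRYPTO, 2014.

[9] Y. Chevaleyre, J. Lang, N. Maudet, G. Ravilly-Abadie. Compiling the votes of a subelectorate. IJCAI, 2009.

[10] A. R. Elkordy et al. How much privacy does federated learning with secure aggregation guarantee? PoPETs, 2023.

[11] S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. ICML, 2023.

[12] P. Awasthi, A. Blum, O. Sheffet, A. Vijayaraghavan. Learning mixtures of ranking models. NeurIPS, 2014.

[13] C. Mao, Y. Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

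[14] V. Farias, S. Jagabathula, D. Shah. A data-driven approach to modeling choice. NeurIPS, 2009.

[15] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[16] A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.

[17] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.

[18] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[19] P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. J. R. Stat. Soc. B, 1977.

[20] N. Bhatnagar, R. Peled. Lengths of monotone subsequences in a Mallows permutation. Probab. Theory Relat. Fields, 2015.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[22] G. W. Stewart, J. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

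[23] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[24] D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Struct. Algorithms, 1998.

[25] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

# Supplement

## Additional Proofs

### Proof of Lemma 1

Fix items $i\ne j$ and an integer $0\le p\le M+1$. Give the colluding client $M+1$ rankings that place $i,j$ in the first two positions and the other items in increasing order. Let $p$ of these start with $i$.

Among the $2M+1$ rankings, these decide every pair except $\{i,j\}$. The majority relation is therefore a ranking. It starts with $i$ exactly when $p+n_{ij}\ge M+1$, where $n_{ij}$ honest rankings prefer $i$ to $j$. The least such $p$ determines $T(i,j)=M-2n_{ij}$.

The coalition computes its message for each choice of $\{i,j\}$ and $p$, and decodes it together with the same honest messages. Each of these at most $2MN^2$ computations is distributed as a legitimate run. A union bound gives the stated error probability. Since $T$ takes at most $(M+1)^{N^2}$ values, Fano's inequality gives $H(T\mid\mathcal V)=O(1)$.

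Conversely, let the clients add uniform zero-sum masks to their local tallies, modulo a sufficiently large integer. The honest messages are then uniform subject to their sum. So the view determines $T$ and depends on the data only through $T$. The Kemeny rankings are determined by the total tally. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to estimate $H(T)$. If $w=N$, the last assertion follows from $H(T)\le N^2\ln(M+1)$. So assume $w=1/(1-\phi)$.

Fix an item $i$. In the relative order of items $1,\dots,i-1$, number the positions from the bottom and call them *slots*. Two observations follow from the definition of the Lehmer code.

- Item $i$ is ahead of exactly the items in slots $1,\dots,\mathcal L_\sigma(i)$.
- If items $i-1,i-2,\dots$ are placed in this order, then item $j$ takes the $(\mathcal L_\sigma(j)+1)$-th lowest free slot.

**Upper bound.** Let $\rho$ be the slot of item $i-d$. It is independent of $\mathcal L_\sigma(i)$. By (M2) and (M3), $\Pr(\rho\le k)\le\phi^{d-k}$ for $k\le d$. Hence
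$$\Pr\big(\sigma(i)<\sigma(i-d)\big)\le\mathbb E\phi^\rho=(1-\phi)\sum_{k\ge1}\phi^k\Pr(\rho\le k)\le(1+d/w)\phi^d.\tag{1}$$

An integer random variable of variance $v$ has entropy at most
$$\chi(v)=\tfrac12\ln(1+v)+C_0\min\{1,\sqrt v\},$$
where $C_0$ is an absolute constant. The function $\chi$ is increasing and concave. For fixed $\gamma\in(0,1)$ we have $1+d/w\le\gamma^{-1}\phi^{-\gamma d}$. Comparison with an integral then gives, for $x\ge2$,
$$\sum_{d\ge1}\chi\big(x(1+d/w)\phi^d\big)\le\frac{\ln^2x}{4(1-\gamma)\beta}+O_\gamma(w\ln x).\tag{2}$$

By (1), $\operatorname{Var}T(i,i-d)\le4M(1+d/w)\phi^d$. Summing the entropies of the entries and applying (2) with $x=4M$ proves $H(T)=O(Nw\ln^2(2M))$.

Now impose the asymptotic hypotheses. Passing to subsequences, assume that $M/(w\ln w)\to\alpha\in[0,\infty]$, and that $w$ is bounded or tends to infinity. If $\alpha<\infty$, then $w\to\infty$ and $\beta w\to1$.

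For $\alpha\ge1/2$, the preceding calculation with $\gamma\to0$ gives $H(T)\le(1+o(1))N\Gamma$. For $\alpha=0$, use $H(T)\le MH(\sigma_1)\le MN(1+\ln w)$, which follows from (M1).

For $0<\alpha<1/2$, put $\ell=\lceil w^{2\alpha}\rceil$ and reveal all cell indices $\lceil\sigma_m(i)/\ell\rceil$. By (M3), their entropy is at most $MN(\ln(w/\ell)+O(1))$. The rankings remain independent given the cells. So the conditional variance of $T(i,i-d)$ is at most the number of rankings in which the two items share a cell.

Sharing a cell forces $|\mathcal L_\sigma(i)-\rho|\le\ell$. For $i\ge w$, this has probability $O(\ell/w)\,\mathbb E\phi^\rho$. The rows $i<w$ contribute at most $w^2\ln(M+1)=o(N\Gamma)$. Jensen's inequality and (2), with $x=w^{2\alpha+o(1)}$, now give
$$H(T)/N\le\big(\alpha(1-2\alpha)+\alpha^2+o(1)\big)w\ln^2w=(1+o(1))\Gamma.$$

**Lower bound: reduction to collisions.** Let $Y_i=(T(i,j))_{j<i}$, and let $\mathcal P_i$ collect the Lehmer coordinates of items $1,\dots,i-1$ in all rankings. Since $\mathcal P_i$ determines the earlier rows,
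$$H(T)\ge\sum_iH(Y_i\mid\mathcal P_i).$$

Fix a small $\gamma$ with $1/\gamma$ an integer and $\gamma^2<\phi_0$. Fix $i\ge\gamma N$, and write $Y=Y_i$ and $c_m=\mathcal L_{\sigma_m}(i)$. Let $R$ be the least integer with $\phi^{R+1}\le\gamma^2$. Then $1\le R=O_\gamma(w)$ and $\phi^R>\gamma^2$.

Let $\mathcal Z$ reveal the coordinates $c_m$ that exceed $R$, and let $M'$ be the number of other coordinates. By Markov's inequality, $M'\ge(1-\gamma)M$ with probability at least $1-\gamma$.

Given $\mathcal Z$, draw an independent copy $c'$ of $c$. Let $Y'$ be the row produced by $c'$ and the same $\mathcal P_i$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
$$H(Y\mid\mathcal P_i)\ge\mathbb E\big[-\ln\Pr(Y=Y'\mid\mathcal Z)\big].\tag{3}$$

From now on, condition on a value of $\mathcal Z$ with $M'\ge(1-\gamma)M$, and put $F=\|c-c'\|_1\le MR$. Each unrevealed coordinate has atoms of size at most $2/w$. Counting integer points in an $\ell_1$ ball gives, for $\ell\ge1$,
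$$\Pr(F\le M\ell)\le\big(O(\ell/w)\big)^{M'}.\tag{4}$$

**The collision probability.** Fix $c$ and $c'$. In ranking $m$, mark the slots in $(\min\{c_m,c'_m\},\max\{c_m,c'_m\}]$. There are $F$ marked slots in total. Expose $\mathcal P_i$ by placing item $i-d$ in all rankings at step $d$. Let $F_d$ count the marked slots that are still free after step $d$.

For $d\le\gamma N/2$, each free slot is taken with probability at most $\bar p=(1-\phi)/(1-\phi^{\gamma N/2})$. Define $\beta'$ by $e^{-\beta'}=1-\bar p$, so that $\beta'=(1+o(1))\beta$.

If ranking $m$ has $f$ free marked slots, it takes one with a probability $p_m$ satisfying
$$\gamma^2f/w\le p_m\le\min\{\bar pf,\ 1-\gamma^2/2\}.$$
The last bound holds because a Lehmer coordinate of at least $R$ skips all marked slots. These choices are conditionally independent over $m$.

For $0<\theta<1$, Bernoulli's inequality gives
$$\mathbb E\theta^{f_{\rm new}}\le\theta^f\big(1+\bar pf(\theta^{-1}-1)\big)\le\big(1-e^{-\beta'}(1-\theta)\big)^f.$$
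Put $\mu_d=Fe^{-\beta'd}$. Iterating from $\theta=1/2$ yields $\mathbb E2^{-F_d}\le e^{-\mu_d/2}$, and hence $\Pr(F_d<\mu_d/2)\le e^{-\mu_d/8}$.

The rows $Y$ and $Y'$ agree at item $i-d$ only if a signed sum of the independent Bernoulli$(p_m)$ variables vanishes. Let $V=\sum_mp_m(1-p_m)\ge\gamma^4F_{d-1}/(2w)$. By Fourier inversion, the sum vanishes with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos t)}\,dt\le(1+c_0V)^{-1/2}$$
for an absolute $c_0>0$. Thus, for some $\kappa=\kappa(\gamma)>0$ and every $D\le\gamma N/2$,
$$\Pr(Y=Y'\mid c,c')\le\prod_{d=1}^D(1+\kappa\mu_d/w)^{-1/2}+De^{-\mu_D/8}.$$

We use two choices of $D$. If $x=F/w\to\infty$, take $D=\lfloor(\ln x-3\ln\ln x)/\beta'\rfloor=o(N)$. Then $\mu_D\ge w\ln^3x$, so the second term is negligible, and
$$\Pr(Y=Y'\mid c,c')\le\exp\Big(-(1-o(1))\frac{\ln^2(F/w)}{4\beta}\Big).\tag{5}$$
For arbitrary $F$, take $D=\lfloor w\rfloor$. For a constant $\kappa'=\kappa'(\gamma,\phi_0)>0$, this gives
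$$\Pr(Y=Y'\mid c,c')\le2w\exp\big(-\kappa'w\ln(1+F/w)\big).\tag{6}$$

**The case $\alpha<\infty$.** Divide the values of $F$ into ranges indexed by $a\in\{0,\gamma,2\gamma,\dots,1\}$. Range $0$ is $F\le Mw^\gamma$, and range $a>0$ is $Mw^a<F\le Mw^{a+\gamma}$. By (4), range $a$ has probability at most $\exp(-(1-a-O(\gamma))M\ln w)$.

If $M\ge w/\ln w$, then (5) applies in each range $a>0$, and
$$-\ln\Pr(Y=Y')\ge(1-o(1))\min_{0\le a\le1}\Big\{(1-a)M\ln w+\frac{a^2}4w\ln^2w\Big\}-O(\gamma)M\ln w.$$
The minimum is attained at $a=\min\{1,2M/(w\ln w)\}$ and equals $(1+o(1))\Gamma$. Also $M\ln w=O_\alpha(\Gamma)$.

If $M<w/\ln w$, use the fact that $t\ln(1+F/t)$ increases with $t$. In each range $a>0$,
$$w\ln(1+F/w)\ge M\ln w\cdot\ln(1+w^\gamma/\ln w).$$
So the right side of (6) is eventually at most $w^{-M}$, and $-\ln\Pr(Y=Y')\ge(1-O(\gamma))M\ln w$.

**The case $\alpha=\infty$.** If $w\to\infty$, then $\Gamma=o(M\ln w)$. By (4) with $\ell=w^{1-\gamma}$, we have $F/w\ge M^{1-\gamma}$ except with probability at most $e^{-\Gamma}$. If $w$ is bounded, Hoeffding's inequality gives $F=\Omega(M)$ except with probability $e^{-\Omega(M)}\le e^{-\Gamma}$. In both cases, (5) yields $-\ln\Pr(Y=Y')\ge(1-O(\gamma))\Gamma$.

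In every case, (3) gives $H(Y_i\mid\mathcal P_i)\ge(1-O_\alpha(\gamma)-o(1))\Gamma$, uniformly over $i\ge\gamma N$. Sum over $i$ and let $\gamma\to0$. ∎

### Proof of Theorem 2

We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $X$ has size at most $Y$ times an absolute power of $\ln N$. Matrix norms are operator norms unless marked otherwise. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We freely intersect polynomially many such events.

Set $\delta=(\epsilon/\ln N)^{C_1}$. No hidden exponent depends on $C_1$, so we choose $C_1\ge20$ large enough that every hidden factor is below $\delta^{-1/100}$. Put
$$s=\lceil\delta^{-4}\rceil,\qquad h=\lceil\log_2N\rceil,\qquad n=(2h+4)rs.$$
Here $r=sM$ for exhaustive search, and $r=s\lceil M^{3/2}\rceil$ for the polynomial-time version. For large $C$, the hypothesis forces $N$ to be large and gives $2ns\le w$. Hence $\beta ns\le1$. Also $Ms^2\le n$.

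A *block* consists of $s$ consecutive items, taken from a fixed partition that leaves fewer than $s$ items over. A *window* consists of $n/s$ consecutive blocks, divided into $2h+4$ *groups* of $r$ blocks. Steps 1–6 concern one window.

We use the matrix Bernstein inequality [21] in the following form, obtained by truncation. Let $Y_t$ be at most $N$ independent matrices whose dimensions and norms are $N^{O(1)}$. Suppose that $\|Y_t\|\le\rho$ w.o.p., where $\rho\ge1$, and that $\sum\mathbb EY_tY_t^*$ and $\sum\mathbb EY_t^*Y_t$ have norm at most $V$. Then w.o.p.
$$\Big\|\sum_t(Y_t-\mathbb EY_t)\Big\|\lesssim\sqrt V+\rho.$$
One special case recurs.

**(B)** If each of $k\ge M$ such matrices has norm $\lesssim M$ w.o.p., and both its second moments have norm $\lesssim M$, then w.o.p. their average is within $\tilde O(\sqrt{M/k})$ of its mean.

**Step 1: Making the blocks exchangeable.** For each $m$, draw $n$ uniform points of $[0,1)$ and assign them to the items of the window in the order $\sigma_m$. By (M2), the resulting vector $(x_{m,i})_i$ has density proportional to $\phi^{\text{number of inversions}}$. At most $ns$ pairs involve a given block. So the values in one block have joint density at most $e^{\beta ns}\le e$.

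Let $S_{m,t}$ be the unordered set of values in block $t$. The number of inversions between different blocks depends only on these sets. Given the sets, the orders within blocks are therefore independent Mallows rankings.

Replace these orders by independent uniform ones. Each likelihood ratio lies in $[e^{-\beta s^2},e^{\beta s^2}]$ and has mean one, so its second moment is $1+O(\beta^2s^4)$. The product of all $Mn/s$ ratios has second moment $\exp(O(Mn\beta^2s^3))=O(1)$. By Cauchy–Schwarz, anything that holds w.o.p. for uniform orders holds w.o.p. in the original model.

Round all values down to multiples of $1/Q$, where $Q=2N^{10}+1$. A pair of values also has bounded joint density. Thus rounding creates a tie in some ranking and some window with probability $O(N^{-6})$. We analyze the tally of the rounded values, with $\operatorname{sgn}0=0$. Outside that event it equals $T$.

**Step 2: Fourier features.** Write $\mathbf e(y)=\exp(2\pi\mathrm iy)$, and let $\lambda_k=Q^{-1}\cot(\pi k/Q)$ for $0<|k|<Q/2$. The discrete Fourier expansion of the sawtooth function gives, for grid points $x,y$,
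$$\sum_k\lambda_k\mathbf e(k(x-y))=\mathrm i\big(\operatorname{sgn}(x-y)-2(x-y)\big).\tag{7}$$

Define $\psi(y)=(\sqrt{|\lambda_k|}\,\mathbf e(ky))_k$, so that $\|\psi(y)\|^2=O(\ln N)$. Item $i$ has the feature vector $\xi_i=(\psi(x_{m,i}))_{m\le M}$. Let $\Lambda$ and $J$ be diagonal, with entries $|\lambda_k|$ and $\operatorname{sgn}k$ at coordinate $(m,k)$.

A *contrast* is a fixed real combination $d=\sum_j\alpha_j\xi_j$ over one block, with $\sum\alpha_j=0$ and $\sum|\alpha_j|\le2$. For two contrasts, the linear terms of (7) cancel:
$$d^*Jd'=\mathrm i\sum_{i,j}\alpha'_i\alpha_jT(i,j).\tag{8}$$
The server can therefore compute these products.

Put $\zeta(y)=(1,y,\psi(y),\overline{\psi(y)})$. W.o.p., on every $S_{m,t}$, both the empirical distribution function and the empirical mean of $\zeta^{\otimes4}$ are within $\tilde O(\delta^2)$ of their values for the uniform grid distribution. The second error is in Euclidean norm. For independent uniform points, these claims follow from the Dvoretzky–Kiefer–Wolfowitz and McDiarmid inequalities. They transfer because the block density is at most $e$.

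Condition on sets with this property. The orders are independent over all blocks and rankings, and we have two facts.

- **(P1)** The parts $d^1,\dots,d^M$ of a contrast are independent and centered, with norms $O(\sqrt{\ln N})$. Hence $\|d\|\lesssim\sqrt M$ and $\|\mathbb Edd^*\|\lesssim1$. For fixed $a$, the variable $a^*d$ is sub-Gaussian with variance proxy $O(\|a\|^2\ln N)$.
- **(P2)** Fix one ranking and four items of one block. Every mixed moment tensor of order at most four of their $\zeta$ vectors is within $\tilde O(\delta^2)$, in Euclidean norm, of its value for independent uniform grid points.

For (P2), note that drawing four values with and without replacement differ by at most $6/s$ in total variation. Below, subscripts $1,2,3,4$ refer to the first four items of a block.

**Step 3: Isolating two harmonics.** Let $B$ have one column $(\xi_1-\xi_2)/\sqrt{2r}$ for each block of group 1. By (P1), (P2) and (B), w.o.p. $\|BB^*-\Lambda\|\lesssim\delta^2$.

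Take the polar decomposition $B=\Sigma O$, with $\Sigma=(BB^*)^{1/2}$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices gives
$$\|\Sigma-\Lambda^{1/2}\|\lesssim\delta,\qquad\|\Sigma J\Sigma-J\Lambda\|\lesssim\delta.$$

The matrix $G=B^*JB$ is computable by (8). It has the same nonzero eigenvalues as $\Sigma J\Sigma$, and $O$ maps the corresponding eigenspaces isometrically. The two largest eigenvalues of $J\Lambda$ are $\lambda_1\approx1/\pi$ and $\lambda_2\approx1/(2\pi)$. Each has multiplicity $M$ and is separated from the other eigenvalues by a constant.

Let $W_1$ contain the top $M$ orthonormal eigenvectors of $G$, and $W_2$ the next $M$. Let $P_k$ extract the coordinates $(m,k)_{m\le M}$. By the Davis–Kahan theorem [22], $(OW_k)^*=U_kP_k+\tilde O(\delta)$ for some unitary $U_k$. Therefore
$$A_k:=\lambda_k^{-1}W_k^*B^*J=\lambda_k^{-1/2}U_kP_k+\tilde O(\delta),\qquad k=1,2.\tag{9}$$
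Note that $\lambda_k^{-1/2}P_k\xi_i=(\mathbf e(kx_{m,i}))_m$. By (8), $A_kd$ is computable for every contrast $d$.

Condition on group 1, and let $a_1,\dots,a_M$ be the columns of $U_1$. Steps 4 and 5 are alternatives. Each produces a list of unit vectors such that every listed vector is within $O(\delta^{1/4})$ of a unit multiple of some $a_m$, and every $a_m$ is represented. Grouping vectors whose inner product exceeds $1/2$ in modulus then leaves one estimate $\hat a_m$ per ranking.

**Step 4: Unmixing by search.** For a unit vector $a$ and a block of group 2, put $F(a)=a^*A_1(\xi_1-\xi_2)$. By (9) and (P1), this is within $\tilde O(\delta)$ in $L^4$ of
$$\sum_m(a^*a_m)D_m,\qquad D_m=\mathbf e(x_{m,1})-\mathbf e(x_{m,2}).$$
For independent uniform points, $\mathbb E|D_m|^2=2$, $\mathbb ED_m^2=0$ and $\mathbb E|D_m|^4=6$. Expanding and using (P2),
$$\mathbb E|F(a)|^4=8-2\sum_m|a^*a_m|^4+\tilde O(\delta).$$

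By (P1), truncating $|F(a)|^4$ at $\ln^8N$ changes its mean negligibly. Average the truncated values over the group, for every $a$ in a $\delta$-net of the sphere of size $N^{O(M)}$. By Hoeffding's inequality, w.o.p. all these averages are within $\tilde O(\sqrt{M/r})=\tilde O(\delta^2)$ of their means.

Keep the points whose average is at most $6+\sqrt\delta$. A nearest net point to each $a_m$ is kept. Every kept point satisfies
$$\max_m|a^*a_m|^2\ge\sum_m|a^*a_m|^4\ge1-\sqrt\delta,$$
as required.

**Step 5: Unmixing in polynomial time.** Here $r\ge M^{3/2}\delta^{-4}$, and we may assume $M\ge2$. The aim is to approximate the projection
$$\Pi(X)=\sum_m(a_m^*Xa_m)\,a_ma_m^*.$$

For a third-order tensor $\mathcal C$ with slices $C_c$ along its last index, let $\|\mathcal C\|_\flat$ be the larger operator norm of its flattenings along the first two indices. Equivalently,
$$\|\mathcal C\|_\flat^2=\max\Big\{\Big\|\sum_cC_cC_c^*\Big\|,\ \Big\|\sum_cC_c^*C_c\Big\|\Big\}.$$
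For two tensors, define the linear map
$$[\mathcal C,\mathcal H](X)=\sum_cC_cX^\top H_c^*.$$
By Cauchy–Schwarz, its norm is at most $\|\mathcal C\|_\flat\|\mathcal H\|_\flat$, whether matrices carry the operator norm or the Frobenius norm.

In a block, write $u_{jk}=A_1(\xi_j-\xi_k)$ and $v_{jk}=A_2(\xi_j-\xi_k)$. Set
$$\mathcal Y=u_{12}\otimes Z,\qquad Z=\tfrac12\big(u_{13}v_{14}^*-u_{23}v_{24}^*\big).$$
Let $\mathcal C$ be the average of $\mathcal Y$ over a fresh group. Write $\mathcal C=\mathcal E+\mathcal W$, where $\mathcal E=\mathbb E\mathcal C$.

*The mean.* Third moments of independent centered parts add. So $\mathbb E\mathcal Y$ is the image under $A_1\otimes A_1\otimes\bar A_2$ of a direct sum of $M$ tensors, each of Euclidean norm $\lesssim1$. The $\flat$-norm of a direct sum is the maximum over its summands.

Hence, at a cost of $\tilde O(\delta)$ in $\flat$-norm, (P2) and (9) let us substitute independent uniform points and the exact maps $\lambda_k^{-1/2}U_kP_k$. For independent uniform phases, $\mathbb E z_az_b\bar z_c^2$ is $1$ if $a=b=c$ and $0$ otherwise. With $a'_m$ denoting the columns of $U_2$, we obtain
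$$\|\mathcal E-\mathcal C^0\|_\flat\lesssim\delta,\qquad\mathcal C^0=\sum_ma_m\otimes a_m\otimes\overline{a'_m},\qquad[\mathcal C^0,\mathcal C^0]=\Pi.\tag{10}$$

*The noise.* Fix $\mathcal H$ and $X$ with $\|\mathcal H\|_\flat=\|X\|=1$. We claim that w.o.p.
$$\|\mathcal W\|_\flat\lesssim\frac M{\sqrt r},\qquad\|[\mathcal W,\mathcal H]\|_{\mathrm F\to\mathrm F}\lesssim\sqrt{\frac Mr},\qquad\|[\mathcal W,\mathcal H](X)\|\lesssim\sqrt{\frac Mr}.\tag{11}$$

Each of the two terms of $\mathcal Y$ has the form $u\otimes u'\otimes\bar v$. The three vectors have norms $\lesssim\sqrt M$ and second-moment matrices of norm $\lesssim1$. So the flattenings have norm $\lesssim M^{3/2}$ and second moments $\lesssim M^2$. Matrix Bernstein gives the first bound.

For the second, put $H(v)=\sum_cv_cH_c$. We have $\|H(y)\|\le\|y\|$ for every $y$. By (P1), $H(v)$ is a sum of $M$ independent centered matrices of norm $\lesssim1$. Both second moments of this sum have norm at most $\|\mathbb Evv^*\|\lesssim1$. Hence $\|H(v)\|\lesssim1$ w.o.p.

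The term $u\otimes u'\otimes\bar v$ contributes the map
$$X\mapsto uu'^\top X^\top H(v)^*.\tag{12}$$
As a map of $X^\top$, its matrix is $uu'^\top\otimes\overline{H(v)}$. This has norm $\lesssim M$ w.o.p. and second moments $\lesssim M$, so (B) gives the second bound.

For the third, note that $\mathbb EZ=0$, by exchanging items 1 and 2. A unit linear functional of $Z$ is a difference of two bilinear forms in contrasts, each with a coefficient matrix of Frobenius norm $\lesssim1$. Expand such a form over pairs of rankings $m,m'$. Terms with different sets $\{m,m'\}$ are uncorrelated. Each term is $\lesssim$ the Frobenius norm of its block of coefficients. Thus $Z$, viewed as a vector, has a second-moment matrix of norm $\lesssim1$.

Now $[\mathcal Y,\mathcal H](X)=u_{12}y^\top$, where $y=\sum_c\bar H_cXZ_c$ and $Z_c$ is column $c$ of $Z$. The map $Z\mapsto y$ is a contraction in Euclidean norm, so $\|\mathbb Eyy^*\|\lesssim1$. The form (12) shows that $\|y\|\lesssim\sqrt M$ w.o.p. So (B) applies again, which proves (11).

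*The iteration.* Take $\mathcal C$ and $\mathcal C'$ from two fresh groups, and put $\Phi=[\mathcal C,\mathcal C']$. Then
$$\Phi-\Pi=[\mathcal W,\mathcal C']+[\mathcal E,\mathcal W']+\big([\mathcal E,\mathcal E']-\Pi\big).$$
By (11), the first term is $\lesssim\sqrt{M/r}\,(1+M/\sqrt r)\lesssim\delta^2$. The second is handled by (11) and the identity $[\mathcal E,\mathcal W'](X)=([\mathcal W',\mathcal E](X^*))^*$. The third is handled by (10). So, for some $\theta\lesssim\delta$ and any $X$ independent of the two groups, w.o.p.
$$\|\Phi-\Pi\|_{\mathrm F\to\mathrm F}\le\theta,\qquad\|\Phi(X)-\Pi(X)\|\le\theta\|X\|.\tag{13}$$

Build $\Phi_1,\dots,\Phi_h$ from groups $4,\dots,2h+3$. Let $X_0$ have independent standard complex Gaussian entries, and set $X_j=\Phi_j(X_{j-1})$. The numbers $g_m=a_m^*X_0a_m$ are independent standard complex Gaussians.

The first bound in (13) gives $\|\Phi_j\cdots\Phi_1-\Pi\|_{\mathrm F\to\mathrm F}\le(1+\theta)^j-1\lesssim\delta$. Given the maps, each $a_m^*X_ja_m-g_m$ is therefore a centered Gaussian of standard deviation $\lesssim\delta$. Hence w.o.p. $\|\Pi(X_j)-\Pi(X_0)\|\lesssim\delta$ for all $j$.

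Put $\varepsilon_j=\|X_j-\Pi(X_0)\|$. W.o.p. $\|\Pi(X_0)\|\lesssim1$ and $\varepsilon_0\lesssim M$. The second bound in (13) gives $\varepsilon_j\le\theta\varepsilon_{j-1}+\tilde O(\delta)$. Since $\theta^h\le N^{-2}$, w.o.p.
$$\Big\|X_h-\sum_mg_ma_ma_m^*\Big\|\lesssim\delta.$$

Keep the top left singular vector of $X_h$ if the two largest singular values differ by at least $1/\ln N$. By Wedin's theorem [22], a kept vector is within $\tilde O(\delta)$ of a unit multiple of the $a_m$ with the largest $|g_m|$.

The $|g_m|^2$ are independent unit exponentials. For each $m$, with probability at least $e^{-5}/M$, we have $|g_m|^2\ge\ln M+4$ and $|g_{m'}|^2\le\ln M+1$ for all $m'\ne m$. The gap is then $\Omega(1/\sqrt{\ln N})$, and the test is passed. So $\lceil M\ln^2N\rceil$ independent choices of $X_0$ find every column w.o.p.

**Step 6: Finding the starting points.** Fix $m$ and condition on $\hat a_m$. Put $\eta=\delta^{1/4}$. By (9), there are a unit scalar $\omega$ and a vector $\varrho$ with $\|\varrho\|\lesssim\eta$ such that
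$$f_i:=\hat a_m^*A_1\xi_i=\omega\,\mathbf e(x_{m,i})+\varrho^*\xi_i.$$

To find $\omega$, use the Borda score $b_i=s^{-1}\sum_jT(i,j)$, where $j$ ranges over the first block of the window. It has the form $b_i=\sum_{m'}b^{m'}(x_{m',i})$. The functions $b^{m'}$ depend only on the conditioned sets, and $b^{m'}(y)=2y-1+\tilde O(\delta^2)$ uniformly in $y$.

In each block of group 3, let $F=f_1-f_2$, $F'=f_3-f_4$, $\Delta=b_1-b_2$ and $\Delta'=b_3-b_4$. Compute
$$\Theta=|F|^2F\Delta-2|F|^2F'\Delta'-F^2\overline{F'}\Delta'.$$

Each factor is a sum of independent centered contributions from the rankings. Write each fourth moment as its cumulant plus its three products of second moments. Unprimed and primed factors are uncorrelated, by exchanging items 1 and 2. Also $(F,\Delta)$ and $(F',\Delta')$ have the same law. So all products of second moments cancel in $\mathbb E\Theta$, and the same holds for each ranking alone.

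Since cumulants add, $\mathbb E\Theta=\sum_{m'}\mathbb E\Theta^{m'}$, where $\Theta^{m'}$ uses only the contributions of ranking $m'$. The terms with $m'\ne m$ total $\lesssim\sum_{m'}\|\varrho^{m'}\|^3\lesssim\eta^3$.

For the remaining term, let $\mu=\int_0^1\mathbf e(y)(2y-1)\,dy=1/(\mathrm i\pi)$. With independent uniform points, $f=\omega\mathbf e(y)$ and $b=2y-1$, the three terms of $\Theta$ have means $6\mu\omega$, $-8\mu\omega$ and $0$. By (P2),
$$\mathbb E\Theta=2\mathrm i\omega/\pi+\tilde O(\eta).$$

W.o.p. $|F|,|F'|\lesssim1$ and $|\Delta|,|\Delta'|\lesssim\sqrt M$. The group average of $\Theta$ is therefore within $\tilde O(\sqrt{M/r})$ of its mean. This gives $\hat\omega$ with $|\hat\omega-\omega|\lesssim\eta$.

For each item of the window, let $\tilde\xi_i$ be $\xi_i$ minus its block average. This is a contrast, so the server can compute $\hat z_i=\hat\omega^{-1}\hat a_m^*A_1\tilde\xi_i$.

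Apply (B) separately to each of the $s$ offsets within a block. W.o.p. $\|n^{-1}\sum_i\tilde\xi_i\tilde\xi_i^*\|\lesssim1$. Every block average of $\mathbf e(x_{m,i})$ is $\tilde O(\delta^2)$. Consequently
$$\frac1n\sum_i|\hat z_i-\mathbf e(x_{m,i})|^2\lesssim\eta^2.$$

Let $\hat x_{m,i}\in[0,1)$ be the argument of $\hat z_i$ divided by $2\pi$. For all but a $\tilde O(\sqrt\eta)$ fraction of items, the error in $\hat z_i$ is at most $\sqrt\eta$ and $x_{m,i}$ is farther than $\sqrt\eta$ from both $0$ and $1$. For these items, $|\hat x_{m,i}-x_{m,i}|\le\sqrt\eta$.

Let $y_{m,i}$ be the rank of $i$ within its block under $\sigma_m$, divided by $s$. Since $y_{m,i}=x_{m,i}+\tilde O(\delta^2)$, we conclude that
$$\frac1n\sum_i|\hat x_{m,i}-y_{m,i}|\lesssim\delta^{1/8}\qquad\text{for every }m.\tag{14}$$

**Step 7: Assembling the rankings.** Return to the original Mallows law. Cover all blocks by $O(N/n)$ windows, with consecutive windows sharing at least $n/2$ items. The numbers $y_{m,i}$ do not depend on the window.

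For $m\ne m'$, w.o.p. the average of $|y_{m,i}-y_{m',i}|$ over every block is at least $1/4$. This follows from the density bound of Step 1 and Hoeffding's inequality, since independent uniform points have mean distance $1/3$. By (14), matching nearest estimates on each overlap labels the rankings consistently.

Fix $m$, drop it from the notation, and keep one estimate $\hat x_i$ per item. Draw a fresh Mallows ranking $\sigma'$. For a block $I$, let $P_1<\dots<P_s$ and $P'_1<\dots<P'_s$ be the positions it occupies under $\sigma$ and $\sigma'$. Estimate $\sigma(i)=P_{sy_i}$ by
$$p_i=P'_{\max\{1,\lceil s\hat x_i\rceil\}}.$$
For the leftover items, put $p_i=i$.

By (M3), w.o.p. every displacement under $\sigma$ and $\sigma'$ is $\lesssim w$. For each $t$, the set $\{i:\sigma(i)\le t\}$ equals a given $t$-set $A$ with probability proportional to $\prod_{i\in A}\phi^i$. Its indicators are thus independent Bernoulli variables conditioned on their sum. Such variables are negatively associated [23] and obey Hoeffding's inequality [24].

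So w.o.p. the numbers of $P_k$ and of $P'_k$ that are at most $t$ differ by $\tilde O(\sqrt s)$, for all $t$. Summing over the $\tilde O(w)$ relevant values of $t$ gives
$$\sum_k|P_k-P'_k|\lesssim w\sqrt s\le\delta^2sw.$$

It remains to bound $\sum_i|p_i-P'_{sy_i}|$. Put $\gamma=\delta^{1/16}$. By (14), only $\tilde O(\gamma N)$ items have $|\hat x_i-y_i|>\gamma$, and each contributes $\lesssim w$. Among the other items of a block, each gap $P'_{k+1}-P'_k$ is counted $O(\gamma s)$ times. They contribute $\lesssim\gamma sw$ per block. The leftover items contribute $\lesssim sw\le\delta Nw$. Altogether,
$$\sum_i|p_i-\sigma(i)|\lesssim\delta^{1/16}Nw.$$

Let $\hat\sigma$ sort the $p_i$. It minimizes $\sum_i|\pi(i)-p_i|$ over rankings $\pi$, so
$$K_\tau(\hat\sigma,\sigma)\le2\sum_i|p_i-\sigma(i)|\le\epsilon Nw.$$

The total failure probability is $O(N^{-6})$. Step 4 takes time $N^{O(M)}$. Every other step uses linear algebra in polynomial dimension, and inverse-polynomial precision suffices. ∎

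### Proof of Theorem 3

Let $R=\min\{N,\lceil5w\ln N\rceil\}$. Let $K_R\le K_\tau$ count disagreements only among pairs with $|i-j|\le R$. For a Mallows ranking $\sigma$ and any fixed $\pi$, (M4) and (1) give
$$\mathbb EK_R(\pi,\sigma)\ge\mathbb EK_R(\sigma_0,\sigma)\ge\mathbb EK_\tau(\sigma_0,\sigma)-1.\tag{15}$$
When $R=N$, the second inequality is trivial.

We claim that $K_R(\pi,\sigma)$ is sub-Gaussian with variance proxy $\nu=O(NR^2)$. Cut the items into intervals $I_1,I_2,\dots$ of length $R$, the last possibly shorter. Let $X_t$ count the relevant disagreements whose smaller item lies in $I_t$. It depends only on the relative order of $I_t\cup I_{t+1}$.

That order has at most $2R$ independent Lehmer coordinates. Changing the coordinate of item $j$ leaves later items in place, moves $j$, and shifts some earlier items by one available position. The total displacement is at most $4R$, so $X_t$ changes by at most $4R$. By McDiarmid's inequality, $X_t$ has variance proxy $O(R^3)$. By (M2), the even-indexed $X_t$ are independent, and so are the odd-indexed ones. Cauchy–Schwarz proves the claim.

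We use the following inequality [25]. If $f(\pi,\sigma)$ is centered and sub-Gaussian with variance proxy $\nu$ for each fixed $\pi$, then every $\hat\pi$ jointly distributed with $\sigma$ satisfies
$$|\mathbb Ef(\hat\pi,\sigma)|\le\sqrt{2\nu I(\hat\pi;\sigma)}.$$

Apply it to the centered $K_R$, with $\hat\pi_m$ the member of $\mathcal S$ closest to $\sigma_m$. This ranking is determined by the list and an index, so $I(\hat\pi_m;\sigma_m)\le I(\mathcal V;\sigma_m)+\ln S$. Together with (15), this gives
$$\mathbb EK_\tau(\hat\pi_m,\sigma_m)\ge\mathbb EK_\tau(\sigma_0,\sigma_m)-1-\sqrt{2\nu\big(I(\mathcal V;\sigma_m)+\ln S\big)}.$$
The rankings are independent, so $\sum_mI(\mathcal V;\sigma_m)\le\mathcal I$. Averaging over $m$ and using the concavity of the square root completes the proof. ∎
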